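# A Short Proof of the Total Error Bound for Dissipativity Learning in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

This report gives a short proof of Ye and Tang's bound on the total error of dissipativity learning in a reproducing kernel Hilbert space (RKHS). The original argument smooths the regression target and then quotes a learning rate for kernel ridge regression (KRR) and a covering number bound for the one-class support vector machine (OC-SVM). We show that smoothing is unnecessary. One resolvent identity replaces the first quoted result, and a count of perceptron mistakes replaces the second. The statement needs one correction. When the regression error is measured in mean square, the published inequality holds under the published hypotheses. In the uniform norm it holds under a range condition, which is automatic for Sobolev kernels of integer order. A counterexample shows that the uniform version is false if this condition is dropped.

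## 1 Introduction

A system is dissipative if its stored energy never grows by more than what is supplied to it [2]. Tang and Daoutidis [3] learned this property from data with an OC-SVM. Statistical guarantees for that method were derived in [5], [6] from the margin bound of Schölkopf et al. [4].

Ye and Tang [1] extended the method to operators on an RKHS. Their main result [1, Theorem 5] states that, with $m$ samples and confidence $1-\delta$, the total error satisfies

$$
\bar\epsilon\le \inf_{\epsilon>0}\Big\{2\epsilon+A_\theta\log\frac2\delta\; m^{-1/6}\Big\}+\frac1m\,\mathcal O\Big(\log\frac1\delta+\epsilon^{1/2}\log m+\frac1{\epsilon^2}\log\frac1\epsilon\Big). \tag{1}
$$

Here $\theta$ is a smoothing parameter tied to $\epsilon$, and $A_\theta$ is recalled in Section 3. Their proof mollifies the target, inverts an integral operator on the mollified function, and estimates the mollification error in three parts. It then invokes the KRR theorem of Smale and Zhou [7], the OC-SVM theorem of [4], and a covering number estimate. We know of no other proof. The later paper [8] treats a different kernel and also relies on Smale and Zhou.

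Our proof has three steps.

1. The Fourier hypothesis of [1] already places the target itself in the RKHS.
2. A resolvent identity shows that the KRR error is $o(m^{-1/6})$.
3. A perceptron encodes each subset that is cut off with a margin by a few indices, and this gives the generalization bound.

We quote only two general facts: the Fourier description of an RKHS [9] and Bernstein's inequality in a Hilbert space [10].

The individual tools are known. The operator treatment of KRR follows [7], [11], and the little-$o$ improvement by dominated convergence is standard in regularization theory [12]. Schaback [13] explains that a range condition requires localization as well as smoothness. The mistake bound is Novikoff's [14], and counting by means of mistakes appears in [15], [16]. We turn the count into a moment bound as Hanneke and Kontorovich do [17]; see also [18]. Their count is sharper, but it concerns the exact hard-margin SVM and needs an entropy induction. What this report adds is the removal of the mollifier, the resulting direct proof of (1), and the correction of its statement.

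Section 2 recalls the learning problem. Section 3 states the bound and proves its two components. Section 4 gives two examples that limit what can be claimed, and Section 5 concludes.

*Notations.* The Fourier transform $\mathcal F$ is normalized to be unitary and to turn the convolution $\star$ into a product. As in [1], $\pi$ denotes a weight function. The RKHS of a kernel $K$ is $\mathcal H_K$, and $K_x=K(x,\cdot)$. The operator $v\mapsto\langle b,v\rangle a$ is written $a\otimes b$. The constant $C$ may change between lines but never depends on $m$, $\delta$ or $\epsilon$.

## 2 Dissipativity Learning in RKHS

Consider a transition from state $x$ to state $x^+$ with input $u$ and output $y$, and put $z=(y,u)$. Given bounded feature maps $\phi,\psi$ into separable Hilbert spaces, the supply rate and the storage function are

$$
S(z)=\langle\phi(z),\Pi\phi(z)\rangle,\qquad V(x)=\langle\psi(x),P\psi(x)\rangle .
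$$

In the Hilbert space of pairs of Hilbert–Schmidt operators, let

$$
W=(\Pi,P),\qquad Z=\big(\phi(z)\otimes\phi(z),\ \psi(x)\otimes\psi(x)-\psi(x^+)\otimes\psi(x^+)\big).
$$

Then $\langle W,Z\rangle=S(z)+V(x)-V(x^+)$, and $\|Z\|\le D$ for some constant $D$.

The samples $Z_1,\dots,Z_m$ are independent copies of $Z$, as the results quoted in [1] also require. The OC-SVM returns $\hat W$, a margin $\hat\rho\ge0$ and a gain parameter $\alpha\ge0$ with

$$
\langle\hat W,Z_i\rangle\ge\hat\rho,\qquad 1\le i\le m. \tag{2}
$$

It also imposes the gain constraint $S(z)\le-\hat f_0(y)+\alpha\hat f_1(u)$, where $\hat f_0,\hat f_1$ are KRR estimates of targets $f_0,f_1$. These targets are the squared norms of $y$ and $u$. They must be cut off outside an operating region, because the hypotheses of [1] require them to be bounded.

**Definition 1.** Fix a risk level $\beta\in(0,1)$ and a norm $\|\cdot\|_*$ on functions. The violation probability and the generalization error are

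$$
q(\gamma)=\mathbb P_Z\big[\langle\hat W,Z\rangle<\hat\rho-\gamma\big],\qquad \epsilon_\rho=\min\{\gamma\ge0:q(\gamma)\le\beta\}.
$$

The total error is

$$
\bar\epsilon=\|\hat f_0-f_0\|_*+(1+\alpha)\|\hat f_1-f_1\|_*+\epsilon_\rho .
$$

If the norm is uniform and the gain constraint holds everywhere, a new transition therefore satisfies $V(x^+)-V(x)\le-f_0(y)+\alpha f_1(u)+\bar\epsilon$ with probability at least $1-\beta$.

**Remark 1.** The definition in [1] adds $\max(\hat\rho-\epsilon_\rho,0)$ to the regression errors, for some valid slack $\epsilon_\rho$. As printed, this term vanishes when the slack is enlarged. The term needed for dissipativity is $\max(\epsilon_\rho-\hat\rho,0)$, which is at most $\epsilon_\rho$. The proof in [1] estimates a third quantity, the regression error plus $q(\epsilon)$. We bound $\bar\epsilon+q(\epsilon)$, which covers all three readings. We also distinguish the risk $\beta$ from the confidence parameter $\delta$, for which [1] uses the same letter.

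## 3 Error Analysis

The two regressions are treated alike, so we omit their index. From data $(\bar x_i,\bar y_i)\in\mathbb R^d\times\mathbb R$, KRR computes

$$
\hat f=\arg\min_{v\in\mathcal H_K}\ \frac1m\sum_{i=1}^m\big(v(\bar x_i)-\bar y_i\big)^2+\lambda\|v\|_K^2 .
$$

We use the following part of the setting of [1].

**Assumption 1.** The kernel is $K(x,x')=K(x-x')$, with $K$ continuous, integrable and positive definite, and $\kappa^2=K(0)$. The data are i.i.d. with $|\bar y|\le M$ and $\mathbb E[\bar y\mid\bar x]=f(\bar x)$, where $f\not\equiv0$ is continuous. The law $\mu$ of $\bar x$ has a density $p$ proportional to a fixed positive power of a weight $\pi\ge0$, and $\pi\ge m_\pi>0$ on $\operatorname{supp}f$.

**Assumption 2.** Let $w(\xi)=(1+|\xi|^2)^{-s/2}$ with $s>0$. For at least one $\theta\in(0,1]$ there is $l_\theta\in L^2$ such that, almost everywhere,

$$
|\mathcal Ff|\le c_{f,s}\,w,\qquad |\mathcal F\{\pi^\theta\}|\star w\le\mathcal FK\cdot|l_\theta| . \tag{3}
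$$

The remaining hypotheses of [1] serve to control a radial mollifier $K_\theta$ of integral one and bounded $L^1$ norm:

- Its mass outside a ball of radius $r_\theta$ is $\mathcal O(\epsilon)$.
- The functions $f$ and $\pi^\theta$ vary by $\mathcal O(r_\theta)$ on such balls, centered in $\operatorname{supp}\pi$ and $\operatorname{supp}f$ respectively.
- On $\operatorname{supp}f$, the weight is bounded and $|1-\pi^\theta|\le\epsilon/(3M)$.

We do not use these three conditions. The mollifier enters only through the constant in (1),

$$
A_\theta=4(3\kappa M)^{1/3}c_Kc_{f,s}\|l_\theta\|_{L^2},\qquad c_K=\sup|\mathcal FK_\theta|\ge1 .
$$

Proposition 1 below shows that $h=\mathcal F^{-1}\{\mathcal Ff/\mathcal FK\}$ belongs to $L^2$. The *range condition* is

$$
G^2:=\int h^2/p\;dx<\infty\qquad(\text{with }0/0=0). \tag{4}
$$

It says that $f=K\star(gp)$ for some $g\in L^2_\mu$, which is the hypothesis behind the rate $m^{-1/6}$ in [7]. It follows from Assumptions 1 and 2 whenever $1/\mathcal FK$ is a polynomial. This covers the Sobolev kernels $\mathcal FK=(1+|\xi|^2)^{-n}$ with integer $n>d/2$.

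**Theorem 1.** *Let both regressions satisfy Assumptions 1 and 2, with $\lambda=cm^{-1/3}$ for any fixed $c>0$. Suppose that either*

*(a) $\|\cdot\|_*$ is the norm of $L^2_\mu$, or*

*(b) $\|\cdot\|_*$ is the uniform norm on $\mathbb R^d$ and (4) holds.*

*For all $a,B>0$ there is a constant $C$ with the following property. If $m\ge2$ and $0<\delta<1$, then with confidence $1-\delta$, every solution of (2) with $\|\hat W\|\le B$ and $\alpha\le B$ satisfies, for all $\epsilon>0$,*

$$
\bar\epsilon+q(\epsilon)\le a\log\frac2\delta\;m^{-1/6}+\frac Cm\Big(\log\frac1\delta+\epsilon^{1/2}\log m+\frac1{\epsilon^2}\log\frac1\epsilon\Big). \tag{5}
$$

*In particular, (1) holds, even with the term $2\epsilon$ deleted.*

*Proof.* Put $L=\log(9/\delta)\le4\log(2/\delta)$ and $J=\epsilon^{1/2}\log m+\epsilon^{-2}\log(1/\epsilon)$. We have $J\ge1/4$. This is clear for $\epsilon\le1/2$, and otherwise $J\ge2^{-1/2}\log2-1/(2e)$.

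Apply Theorem 2 of Section 3.1 to both regressions, and Theorem 3 of Section 3.2 to the $Z_i$. With confidence $1-9e^{-L}=1-\delta$, both regression errors are at most $L\cdot o(m^{-1/6})$, and

$$
q(\gamma)\le C\,(L+\gamma^{-2}\log m)/m\qquad\text{for all }0<\gamma\le1. \tag{6}
$$

Take $\gamma=m^{-1/3}$, so that $q(\gamma)\le CLm^{-1/3}\log m$. If $q(\gamma)\le\beta$, then $\epsilon_\rho\le\gamma$. Otherwise $\epsilon_\rho\le2BD\le2BD\,q(\gamma)/\beta$.

If $\epsilon\ge\gamma$, then $q(\epsilon)\le q(\gamma)$. Otherwise $\log m\le3\log(1/\epsilon)$, and (6) gives $q(\epsilon)\le C(L+J)/m$. In every case

$$
\bar\epsilon+q(\epsilon)\le L\omega_m+CJ/m ,
$$

where the sequence $\omega_m=o(m^{-1/6})$ does not depend on $\delta$, $\epsilon$ or the data. For a suitable $C$ we have $4\omega_m\le am^{-1/6}+C/m$ for all $m$. Since $\log2\le4J$, this proves (5).

To deduce (1), it suffices to check that $\inf_\theta A_\theta>0$ and to take this infimum as $a$. Fourier inversion gives $\|\mathcal F\{\pi^\theta\}\|_{L^1}\ge\min(1,m_\pi)$. Integrating the second inequality in (3) then gives

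$$
\min(1,m_\pi)\,\|w\|_{L^1}\le\|K\|_{L^2}\|l_\theta\|_{L^2},
$$

which bounds $\|l_\theta\|_{L^2}$ below uniformly in $\theta$. ∎

**Remark 2.** The hidden constant in (1) is left unspecified in [1]. Ours depends on $a,B,c,D$ and the two regression problems, and on $\beta$ only through the term $\epsilon_\rho$. Dependence on the target cannot be avoided (Section 4.2). The good event does not depend on $B$, so $B$ may be read off the computed solution. Theorems 2 and 3 give explicit bounds.

### 3.1 Approximation Error

Let $T=\mathbb E[K_{\bar x}\otimes K_{\bar x}]$. This is a positive operator on $\mathcal H_K$ with trace $\kappa^2$, and

$$
\|T^{1/2}v\|_K=\|v\|_{L^2_\mu}\le\|v\|_\infty\le\kappa\|v\|_K . \tag{7}
$$

The next proposition is what makes smoothing unnecessary.

**Proposition 1.** *Under Assumptions 1 and 2, $h\in L^2$ and $f\in\mathcal H_K$. If (4) holds, then $f=T^{1/2}g_0$ with $\|g_0\|_K\le G$. If $1/\mathcal FK$ is a polynomial, then (4) holds.*

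*Proof.* The function $f$ is bounded and its support has finite measure, so $f\in L^1\cap L^2$. Since $(1+|\xi|^2)^{1/2}$ is 1-Lipschitz and at least one, we have Peetre's inequality

$$
(1+|\eta|)^{-s}w(\xi)\le w(\xi-\eta)\le(1+|\eta|)^{s}w(\xi). \tag{8}
$$

Hence

$$
|\mathcal F\{\pi^\theta\}|\star w\ge c_\theta w,\qquad c_\theta=\int|\mathcal F\{\pi^\theta\}(\eta)|(1+|\eta|)^{-s}d\eta>0 .
$$

By (3), $\mathcal FK>0$ almost everywhere and $|\mathcal Ff|/\mathcal FK\le c_{f,s}|l_\theta|/c_\theta$. Thus $h\in L^2$.

By [9, Theorem 10.12], $\mathcal H_K$ consists of the continuous $v\in L^2$ for which $\|v\|_K^2=\int|\mathcal Fv|^2/\mathcal FK$ is finite. As $\mathcal FK$ is bounded, we get $f\in\mathcal H_K$ and $\langle f,v\rangle_K=\int hv\,dx$.

Under (4), Cauchy–Schwarz gives $|\langle f,v\rangle_K|\le G\|T^{1/2}v\|_K$. Let $g_0$ be the Riesz representative of the functional $T^{1/2}v\mapsto\langle f,v\rangle_K$. Then $f=T^{1/2}g_0$ and $\|g_0\|_K\le G$.

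If $1/\mathcal FK$ is a polynomial, then $h$ is a differential operator applied to $f$. So $h$ vanishes outside $\operatorname{supp}f$. On $\operatorname{supp}f$ the density $p$ is bounded below, and (4) follows. ∎

Put $g=f$ in case (a), and $g=\kappa g_0$ in case (b). One estimate covers both cases.

**Theorem 2.** *Let Assumptions 1 and 2 hold, in case (a) or (b). There are functions $b(\lambda)\le\|g\|_K/2$ and $\nu(\lambda)\le\kappa$, both tending to zero as $\lambda\to0$, with the following property. For $\lambda>0$, $L\ge1$ and $t=\sqrt{L/m}$, with confidence $1-4e^{-L}$,*

$$
\|\hat f-f\|_*\le b(\lambda)\sqrt\lambda+\frac{2\kappa M\nu(\lambda)t}{\lambda}+\frac{2\kappa^2\|g\|_Kt}{\sqrt\lambda}+\frac{2\kappa^2Mt^2}{\lambda}+\frac{16\kappa^4Mt^2}{\lambda^2}. \tag{9}
$$

*For $\lambda=cm^{-1/3}$, the right side is $L\cdot o(m^{-1/6})$, uniformly in $L$.*

*Proof.* Define

$$
T_m=\frac1m\sum_iK_{\bar x_i}\otimes K_{\bar x_i},\qquad \zeta=\frac1m\sum_i\big(\bar y_i-f(\bar x_i)\big)K_{\bar x_i},\qquad \tau=\|T-T_m\|,
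$$

and the contractions $R=\lambda(T+\lambda)^{-1}$ and $R_m=\lambda(T_m+\lambda)^{-1}$. The normal equation $(T_m+\lambda)\hat f=T_mf+\zeta$ and the resolvent identity give

$$
\hat f-f=R_m(\zeta/\lambda-f),\qquad R_m-R=\lambda^{-1}R_m(T-T_m)R .
$$

Since $\|RT^{1/2}\|\le\sqrt\lambda/2$, the operator $(R_m-R)T^{1/2}$ and its adjoint have norm at most $\tau/(2\sqrt\lambda)$. By (7), $\|R_mf\|_*$ equals $\|T^{1/2}R_mg\|_K$ in case (a), and is at most $\|R_mT^{1/2}g\|_K$ in case (b). In both cases,

$$
\|\hat f-f\|_*\le\|RT^{1/2}g\|_K+\frac{\tau\|g\|_K}{2\sqrt\lambda}+\frac\kappa\lambda\Big(1+\frac\tau\lambda\Big)\|R\zeta\|_K . \tag{10}
$$

Let $\lambda_j$ be the positive eigenvalues of $T$, and let $g_j$ be the corresponding coordinates of $g$. Set

$$
b(\lambda)^2=\frac{\|RT^{1/2}g\|_K^2}{\lambda}=\sum_j\frac{\lambda\lambda_j\,g_j^2}{(\lambda+\lambda_j)^2},\qquad
\nu(\lambda)^2=\mathbb E\|RK_{\bar x}\|_K^2=\sum_j\frac{\lambda^2\lambda_j}{(\lambda+\lambda_j)^2}.
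$$

The summands are at most $g_j^2/4$ and $\lambda_j$ respectively, and they tend to zero with $\lambda$. Dominated convergence gives the stated properties of $b$ and $\nu$.

We now use Bernstein's inequality, a consequence of [10, Theorem 3.4]. Let $\bar X$ be the mean of $m$ i.i.d. centered vectors in a separable Hilbert space, with $\|X_i\|\le2N$ and $\mathbb E\|X_i\|^2\le\sigma^2\le N^2$. Then

$$
\mathbb P\big[\|\bar X\|\ge r\big]\le2\exp\Big(-\frac{mr^2}{2\sigma^2+4Nr/3}\Big).
$$

So $\|\bar X\|\le2\sigma t+2Nt^2$ with confidence $1-2e^{-L}$. On this event we also have $\|\bar X\|\le4Nt$, using $\|\bar X\|\le2N$ when $t>1$.

Apply this to $T_m-T$ in the Hilbert–Schmidt norm, with $\sigma=N=\kappa^2$. Apply it also to $R\zeta$, with $\sigma=M\nu(\lambda)$ and $N=\kappa M$. We obtain

$$
\tau\le4\kappa^2t,\qquad\|R\zeta\|_K\le2M\nu(\lambda)t+2\kappa Mt^2,\qquad\tau\|R\zeta\|_K\le16\kappa^3Mt^2 .
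$$

Substitution in (10) gives (9). For $\lambda=cm^{-1/3}$, the first two terms of (9) are $L\cdot o(m^{-1/6})$ and the others are $\mathcal O(Lm^{-1/3})$. ∎

**Remark 3.** In case (b), take $\lambda=(3\kappa M/G)^{2/3}m^{-1/3}$ as in [7]. The first two terms of (9) then sum to at most $\frac76\kappa\sqrt L\,(3\kappa M)^{1/3}G^{2/3}m^{-1/6}$.

### 3.2 Generalization Error

The next bound holds for all $W$ at once. The objective of the OC-SVM and its other constraints therefore play no role.

**Theorem 3.** *Let $L>0$. With confidence $1-e^{-L}$, for all $W$ and all $\gamma>0$,*

$$
\mathbb P_Z\Big[\langle W,Z\rangle<\min_{i\le m}\langle W,Z_i\rangle-\gamma\Big]\le\frac em\big\lceil k\log(4m)+L\big\rceil,\qquad k=\Big\lceil\frac{16D^2\|W\|^2}{\gamma^2}\Big\rceil .
$$

*Proof.* The case $W=0$ is trivial. Rescale so that $D=1$. For an integer $k\ge1$, put $r=\lceil k\log(4m)+L\rceil$ and

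$$
Q_k=\sup_{\|W\|\le1}\mathbb P_Z\Big[\langle W,Z\rangle<\min_{i\le m}\langle W,Z_i\rangle-4/\sqrt k\Big].
$$

The inequality inside is strict, so a countable dense set of $W$ gives the same supremum, and $Q_k$ is measurable. By a union bound over $k$, it suffices to show $\mathbb P[Q_k>er/m]\le2^{-k}e^{-L}$. We may assume $r<m$, since $Q_k\le1$.

Extend the sample to $n=m+r$ independent copies of $Z$. Call an $r$-element set $I\subset\{1,\dots,n\}$ *separated* if some $W$ with $\|W\|\le1$ satisfies

$$
\max_{i\in I}\langle W,Z_i\rangle<\min_{i\notin I}\langle W,Z_i\rangle-4/\sqrt k .
$$

We claim that at most $(2m)^k$ sets are separated.

Given a separated $I$, let $\varrho\in[-1,1]$ be the midpoint of this maximum and this minimum. Put $U=(W,-\varrho)$ and $X_i=(Z_i,1)$. Let $\ell_i=-1$ for $i\in I$ and $\ell_i=1$ otherwise. Then $\|U\|^2\le2$, $\|X_i\|^2\le2$ and $\ell_i\langle U,X_i\rangle\ge2/\sqrt k$.

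Start with $Y=0$. For $i=1,\dots,n$, guess $\ell_i=1$ if $\langle Y,X_i\rangle\ge0$ and $\ell_i=-1$ otherwise. After a wrong guess, add $\ell_iX_i$ to $Y$. Each mistake raises $\langle U,Y\rangle$ by at least $2/\sqrt k$. It raises $\|Y\|^2$ by at most $2$, because $\ell_i\langle Y,X_i\rangle\le0$ before the update. After $j$ mistakes,

$$
2j/\sqrt k\le\langle U,Y\rangle\le2\sqrt j ,
$$

so $j\le k$. The positions of the mistakes let us replay the procedure and recover $I$. There are at most $(n+1)^k\le(2m)^k$ such sets of positions, which proves the claim.

Given $Z_1,\dots,Z_m$, the set $\{m+1,\dots,n\}$ is separated with probability at least $Q_k^r$, because the new points are independent. By symmetry, all $r$-element sets are separated with the same unconditional probability. Hence

$$
\mathbb E\,Q_k^r\le(2m)^k\Big/\binom nr\le(2m)^k(r/m)^r .
$$

Markov's inequality gives $\mathbb P[Q_k>er/m]\le(2m)^ke^{-r}\le2^{-k}e^{-L}$. ∎

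## 4 Examples

The proof of Theorem 1 does not use this section. In both examples $d=1$, $s=3$, $\delta$ is fixed and the labels are exact. The target $f\ge0$ is smooth, is supported in $[-1/4,1/4]$, and equals $x^2$ near zero. The mollifier $K_\theta$ is an even nonnegative bump of integral one, supported in $[-\theta,\theta]$. For the weights below, the mollifier conditions of [1] hold when $\theta$ is a small constant multiple of $\epsilon/M$.

### 4.1 The range condition cannot be dropped

Let $K(x)=\frac13(e^{-|x|}+e^{-2|x|})$. Let $p=\pi$ be a smooth probability density that is positive exactly on $(-1,1)$, equals $1$ on $[-1/3,1/3]$, and equals $\exp(-1/(1-x^2))$ near the endpoints.

The derivatives of $\pi^\theta$ up to order four are $\mathcal O(\theta^{-4})$. By Cauchy–Schwarz and Plancherel, so is $\int|\mathcal F\{\pi^\theta\}(\eta)|(1+|\eta|)^3d\eta$. Also $\mathcal FK$ is at least a constant multiple of $(1+\xi^2)^{-1}$. By (8), condition (3) holds with $l_\theta=C\theta^{-4}(1+\xi^2)^{-1/2}$. All hypotheses of [1] are thus met, and the choice $\epsilon=m^{-1/30}$ makes the right side of (1) $\mathcal O(m^{-1/30})$.

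We now bound the actual error from below. The operator $\mathcal D=(1-\partial^2)(4-\partial^2)$ satisfies

$$
K\star\mathcal Dv=2(2v-v'')\qquad\text{for } v\in C_c^\infty .
$$

Let $m$ be large and $r=1/(4\log m)$. Since $\pi\le m^{-2}$ for $|x|\ge1-r$, all samples lie in $(-1+r,1-r)$ with probability at least $1-1/m$. Choose $v\in C_c^\infty(-1,1)$ equal to $e^{\sqrt2x}$ on that interval, with $\|\mathcal Dv\|_{L^1}\le Cr^{-4}$.

On that interval, $2v-v''=0$ and $\mathcal Dv=-2e^{\sqrt2x}$. Since $\hat f$ is a linear combination of the $K_{\bar x_i}$, we have $\int\hat f\,\mathcal Dv=0$. Therefore

$$
\int(\hat f-f)\,\mathcal Dv\,dx=2\int f(x)e^{\sqrt2x}dx>0,
\qquad\text{so}\qquad
\sup_{[-1,1]}|\hat f-f|\ge\frac1{C(\log m)^4}.
$$

This holds for every $\lambda$ and contradicts (1) in the uniform norm on the sample space. If the sampling density is required to be $\pi^\theta$ with the same $\theta$ as in (3), replace $\pi$ by $\pi^{1/\theta}$, and the contradiction remains.

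The gap in [1] lies in the inversion formula preceding its Proposition 1. That formula divides by $\pi^{\theta/2}$ where $\pi^\theta$ is required, so the factor $1/p$ in (4) is lost.

### 4.2 The hidden constant depends on the target

Let $K(x)=\frac12e^{-|x|}$ and let $p=\pi$ be the standard Gaussian density. By (8), condition (3) holds with $\|l_\theta\|_{L^2}$ bounded on $0<\theta\le1$. Condition (4) holds by Proposition 1.

The Gram matrix divided by $m$ has eigenvalues at most $\kappa^2$, so the normal equation gives

$$
\|\hat f-f\|_\infty\ge\frac{\lambda}{\lambda+\kappa^2}\Big(\frac1m\sum_if(\bar x_i)^2\Big)^{1/2}.
$$

Multiply $f$, $M$ and $c_{f,s}$ by $m^{-3/5}$, keeping $\lambda=cm^{-1/3}$. With probability tending to one, the error is at least a constant multiple of $m^{-14/15}$. The infimum in (1) is only $\mathcal O(m^{-29/30})$, and the remainder at $\epsilon=1$ has order $(\log m)/m$. Hence the hidden constant cannot be independent of the target.

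## 5 Conclusion

The total error bound (1) follows from Peetre's inequality, a resolvent identity and a count of perceptron mistakes, with no mollification and no covering numbers. Under the hypotheses of [1], it holds in mean square for every admissible kernel, and uniformly whenever $1/\mathcal FK$ is a polynomial. For other kernels it holds uniformly under the range condition (4) and can fail without it. We have not determined whether (4) can be dropped when the uniform norm is taken only over a compact set in the interior of $\operatorname{supp}f$.
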